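\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1\,:}}

\begin{document}
\title{Symmetric spaces with the same Gaussian integrals\\
(only complex and flat factors can differ)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All pairs of simply connected symmetric spaces whose small geodesic balls have the same volumes are determined. In non-positive curvature, these are the pairs with the same Gaussian integrals. Such spaces have isometric irreducible factors of types I and III. Their other factors can differ, in an explicit way, starting in dimension $9$. Among Einstein symmetric spaces, all coincidences are generated by one infinite family and one exceptional pair. An irreducible symmetric space is determined, among all simply connected symmetric spaces, by the volumes of its small balls.
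\end{abstract}

\section{Introduction}
Each simply connected symmetric space $M$ of non-positive curvature has a Gaussian integral,
$$
Z(\sigma) = \int_M e^{-d^{2}(x,x_o)/2\sigma^2}\,\mathrm{vol}(dx) \hspace{1cm} \sigma > 0 \text{ and } x_o \in M
$$
This function normalises the Gaussian distributions on $M$~\cite{said2}, and is related to Chern-Simons theory~\cite{tierz}. Said~\cite{said} expressed it in closed form when the isometry group of $M$ is complex, and deduced its high-rank limit for several other families. In this limit, different families can become indistinguishable. The question studied here is how much is lost before any limit is taken\,: \emph{does the function $Z(\sigma)$ determine the space $M$?}

The formula of~\cite{said} leads quickly to a negative answer. The cone of $3\times 3$ positive-definite complex matrices, suitably scaled, has the same Gaussian integral as the product of three hyperbolic $3$-spaces of curvatures $-1,-1,-2$. The main result of this work is that the complex case accounts for every such coincidence. Precisely, knowing $Z(\sigma)$ is equivalent to knowing
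\begin{itemize}
\item[--] the dimension of $M$,
\item[--] each irreducible factor of $M$ whose isometry group is not complex, with its metric and its number of occurrences,
\item[--] the numbers $(\lambda,\rho)$, counted with repetitions, where $\lambda$ runs through the positive roots of the complex factors and $\rho$ is the sum of these roots.
\end{itemize}
There is no restriction on the number of factors or on their relative scales, and exceptional spaces are included.

Since $Z(\sigma)$ is a Laplace transform of the volume of geodesic balls, this also classifies the symmetric spaces whose balls have the same volumes. For small balls, the classification extends to spaces with compact factors, after adding the scalar curvature to the list. Gray and Vanhecke~\cite{gv} asked to what extent the volumes of small balls determine a Riemannian metric. They conjectured that Euclidean volumes force flatness, and verified this for several classes of manifolds, using the first terms of a power series. The behavior of this series under products was studied by Gray~\cite{gray} and Kowalski~\cite{kowalski}. The present work answers their question within the class of locally symmetric spaces. Some restriction of this kind is needed, because certain non-symmetric Damek-Ricci spaces have the same ball volumes as symmetric spaces of rank one (see~\cite{as}). The conjecture for general manifolds is not addressed. For the related problem of heat invariants, Pujahari and Satpathy~\cite{ps} recently separated classical irreducible spaces from one another, apart from certain pairs of families, by means of two coefficients. Here, the competing spaces are products with arbitrarily many scale parameters, and the proofs use the whole function $Z(\sigma)$.

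Section \ref{sec:background} introduces notation and relates Gaussian integrals to geodesic balls. Section \ref{sec:complex} draws the consequences of the formula of~\cite{said}. Section \ref{sec:beyond} states the classification, Proposition \ref{prop:main}. Section \ref{sec:appl} applies it to Einstein spaces (Proposition \ref{prop:einstein}) and to irreducible spaces (Proposition \ref{prop:rigid}). All proofs are in Section \ref{sec:proofs}.

\section{Gaussian integrals and geodesic balls} \label{sec:background}
Throughout, symmetric spaces are Riemannian and simply connected, and irreducible spaces are non-flat. Isometric spaces have the same scale. Let $M$ be a symmetric space of dimension $d$, with curvature of any sign. For $v\in T_{x_o}M$, let $R_v$ be the radial curvature operator, with the sign which makes it positive semidefinite in non-positive curvature. Define
\begin{equation} \label{eq:f}
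f_M(\sigma) = \E\left[\,j(\sigma\xi)\right] \hspace{1cm} j(v) = \det\left(\sum^\infty_{n=0}\frac{R^n_v}{(2n+1)!}\right)
\end{equation}
Here and below, $\xi$ is a standard normal vector in the relevant Euclidean space. The function $j$ is the Jacobian of the exponential map. It has exponential type, so $f_M$ is an entire function. In non-positive curvature, $f_M(\sigma) = Z(\sigma)/z(\sigma)$, where $z(\sigma) = (2\pi\sigma^2)^{d/2}$. It is immediate from (\ref{eq:f}) that
\begin{equation} \label{eq:rules}
f_{M\times M'} = f_M f_{M'} \hspace{1cm} f_{M^*}(\sigma) = f_M(\mathrm{i}\sigma) \hspace{1cm} f_M(\sigma) = 1 + \frac{S(M)}{6}\,\sigma^2 + O(\sigma^4)
\end{equation}
where $M^*$ is the dual of $M$ and $S(M)$ is \emph{minus} the scalar curvature. For a flat space, $f_M = 1$.
\begin{proposition} \label{prop:balls}
Two symmetric spaces $M$ and $M'$ have geodesic balls of equal volume, for all small radii, if and only if they have the same dimension and $f_M = f_{M'}$. In non-positive curvature, this is also equivalent to equality of volumes for all radii, and to equality of the Gaussian integrals for all $\sigma>0$.
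\end{proposition}
Spaces with this property will be called \emph{equivalent}.

If $M$ is of non-compact type and rank $r$, let $\mathfrak{a}$ be a maximal abelian subspace of $T_{x_o}M$. The metric identifies the restricted roots with a subset $\Delta$ of $\mathfrak{a}$. Write $\Delta_+$ for the positive roots, $m_\lambda$ for the multiplicities, $W$ for the Weyl group, and $\rho = \frac12\sum_{\Delta_+} m_\lambda\lambda$. Integration in polar coordinates gives (see~\cite{said}, Section II)
\begin{equation} \label{eq:J}
J(\sigma) = \E\left|\Pi(\sigma\xi)\right| = C_M\,\sigma^{d-r}f_M(\sigma) \hspace{1cm} \Pi(a) = \prod_{\lambda\in\Delta_+}\left(2\sinh(\lambda,a)\right)^{m_\lambda}
\end{equation}
for $\sigma>0$, where $\xi\in\mathfrak{a}$ and $C_M>0$. The first equality defines $J$, and the second extends it to an entire function. If $M$ is also irreducible, its Ricci tensor is $-\kappa$ times the metric, where
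\begin{equation} \label{eq:kappa}
\sum_{\lambda\in\Delta_+} m_\lambda(\lambda,a)^2 = \kappa\,\Vert a\Vert^2 \hspace{1cm} S(M) = \kappa\, d
\end{equation}
The classification of irreducible spaces, with their roots and multiplicities, is taken from~\cite{helgason} (Chapter X, Tables V and VI). Data on root systems are taken from~\cite{bourbaki}.

\section{The complex case} \label{sec:complex}
An irreducible space will be called \emph{complex} if it is of type IV (its isometry algebra is a simple complex Lie algebra) or of the dual type II (it is a compact simple Lie group). The other irreducible spaces, of types I and III, will be called \emph{real}. For a type IV space, all $m_\lambda$ equal $2$, and~\cite{said} (Proposition 2 and the two formulas after it) gives
\begin{equation} \label{eq:said}
f_M(\sigma) = e^{\sigma^2(\rho,\rho)}\prod_{\lambda\in\Delta_+}\mathrm{sch}\left(\sigma^2(\lambda,\rho)\right) = \prod_{\lambda\in\Delta_+}\frac{e^{2\sigma^2(\lambda,\rho)}-1}{2\sigma^2(\lambda,\rho)}
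\end{equation}
where $\mathrm{sch}(x) = \sinh(x)/x$. Denote by $\mathcal{H}(M)$ the multiset of positive numbers $(\lambda,\rho)$, for $\lambda\in\Delta_+$, and put $\mathcal{H}(M^*) = \mathcal{H}(M)$. For a general symmetric space, $\mathcal{H}(M)$ is the union, with repetitions, of the multisets of its complex factors.
\begin{proposition} \label{prop:complex}
Two symmetric spaces without real factors are equivalent if and only if they have the same dimension, the same scalar curvature, and the same multiset $\mathcal{H}$.
\end{proposition}
A hyperbolic $3$-space of curvature $-b$ has $\mathcal{H} = \{b\}$. Therefore, if $M$ is of type IV, then $M\times\R^{|\Delta_+|-r}$ is equivalent to the product of the hyperbolic $3$-spaces of curvatures $-(\lambda,\rho)$. The root system $A_2$, with roots of unit length, gives the $9$-dimensional example in the introduction. The corresponding compact groups, $\mathrm{U}(3)$ and $\Sp(1)\times\SO(4)$, already occur in a different coincidence, that of dimension data~\cite{ayy}. For an example with mixed signs, the products of $3$-dimensional space forms of curvatures $(-1,-1,2)$ and $(1,1,-2)$ are equivalent.

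\section{Beyond the complex case} \label{sec:beyond}
The \emph{real part} of a symmetric space is the product of its real irreducible factors. The main result is the following.
\begin{proposition} \label{prop:main}
Two symmetric spaces are equivalent if and only if their real parts are isometric and they have the same dimension, the same scalar curvature, and the same multiset $\mathcal{H}$. If both have non-positive curvature, the condition on scalar curvature follows from the other ones.
\end{proposition}
In particular, equivalent spaces have the same rank, since a space without real factors has rank $d - 2|\mathcal{H}|$.

By (\ref{eq:rules}), the issue is to show that no real irreducible space takes part in a multiplicative relation between the functions $f_M$. There are two cases, with different proofs. When some multiplicity is odd, $f_M$ is a combination of iterated integrals of Gaussian densities, and the space can be recognised from the narrowest of these densities. When all multiplicities are even, $f_M$ is, up to a power of $\sigma$, a polynomial in one exponential. The space is then recognised from the $p$-adic zeros of this polynomial.

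\section{Application to Einstein and irreducible spaces} \label{sec:appl}
\subsection{Einstein spaces}
Once a non-zero Einstein constant is fixed, a complex irreducible space is specified by its root system. The complex factors of an Einstein space thus form a sum of symbols $A_n$ $(n\geq1)$, $B_n$ $(n\geq3)$, $C_n$ $(n\geq2)$, $D_n$ $(n\geq4)$, $E_6,E_7,E_8,F_4,G_2$.
\begin{proposition} \label{prop:einstein}
A symmetric space which is equivalent to an Einstein symmetric space is Einstein, with the same constant. Two Einstein symmetric spaces with the same non-zero constant are equivalent if and only if their real parts are isometric and the formal difference of their complex factors is an integer combination of
\begin{align}
\label{eq:rel1} &(C_n + D_{n+2}) - (A_1 + A_{2n+1}) \hspace{1cm} n\geq 2\\
\label{eq:rel2} &(C_2 + G_2 + E_6) - (A_1 + A_2 + D_7)
\end{align}
\end{proposition}
For example, with their Killing metrics, $\Sp(2)\times\mathrm{Spin}(8)$ and $\SU(2)\times\SU(6)$ have small balls of equal volumes. Their non-compact duals, of dimension $38$, have balls of equal volumes for every radius. Relation (\ref{eq:rel2}) gives such a pair in dimension $102$.

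\subsection{Irreducible spaces}
\begin{proposition} \label{prop:rigid}
Assume that the symmetric space $M$ is irreducible, or has no complex factor, or has dimension at most $8$. Then, any symmetric space equivalent to $M$ is isometric to $M$.
\end{proposition}
Thus, a connected locally symmetric manifold whose small balls have the volumes of those of an irreducible symmetric space is locally isometric to that space. The bound $8$ is sharp, by Section \ref{sec:complex}.

\section{Proofs of the main results} \label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:balls}}
Let $a_n$ be the mean, over the unit sphere, of the homogeneous part of degree $2n$ of $j$, so $a_0=1$. If $V(R)$ is the volume of a ball whose radius $R$ is less than the injectivity radius, then
$$
V(R) = |S^{d-1}|\sum_{n\geq0}\frac{a_n R^{d+2n}}{d+2n} \hspace{1cm} f_M(\sigma) = \sum_{n\geq0} a_n\,\E\Vert\xi\Vert^{2n}\,\sigma^{2n}
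$$
Therefore, the germ of $V$ and the pair $(d,f_M)$ both amount to $d$ and the sequence $(a_n)$. In non-positive curvature, the first formula holds for all $R$. Moreover, $Z = zf_M$, and $d$ is the order of vanishing of $Z$ at $0$.

\subsection{Proof of Proposition \ref{prop:complex}}
If $M$ has no real factor, (\ref{eq:rules}) and (\ref{eq:said}) give
$$
f_M(\sigma) = e^{S(M)\sigma^2/6}\prod_{b\in\mathcal{H}(M)}\mathrm{sch}(b\sigma^2)
$$
Conversely, $f_M$ determines $S(M)$ by (\ref{eq:rules}). Its zeros nearest to the origin determine the largest $b$. Dividing by the corresponding factor and repeating, one recovers all of $\mathcal{H}(M)$. It remains to apply Proposition \ref{prop:balls}. Note that $S(M) = 6\sum b$ if $M$ has non-positive curvature.

\subsection{Proof of Proposition \ref{prop:main}}
Sufficiency and the last assertion follow from (\ref{eq:rules}) and the previous paragraph. For necessity, assume $f_M = f_{M'}$ and cancel isometric factors. This leaves a relation
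\begin{equation} \label{eq:relation}
\prod_i \left(f_{M_i}\right)^{l_i} = 1
\end{equation}
where the $M_i$ are irreducible and pairwise non-isometric, and the $l_i$ are non-zero integers. It must be shown that no $M_i$ is real. The real parts of $M$ and $M'$ are then isometric, and Proposition \ref{prop:complex} applies to the remaining factors.

For a root system with multiplicities, let $\Sigma$ be the set of unit vectors $\alpha$ such that the roots on the ray through $\alpha$ have odd total multiplicity. An irreducible space of non-compact type, and its dual, will be called \emph{odd} if $\Sigma$ is not empty, and \emph{even} otherwise. The proof has five parts. The first three exclude odd spaces from (\ref{eq:relation}), and the last two exclude real even spaces.

\subsubsection{Iterated integrals}
A \emph{letter} is a number $h$ in $(0,\infty)$ or in $\mathrm{i}(0,\infty)$. To each word in these letters, associate the entire function defined by $[\,] = 1$ and
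$$
[h_1|\ldots|h_n](\sigma) = \int^\sigma_0\omega_{h_1}(u)\,[h_2|\ldots|h_n](u)\,du \hspace{1cm} \omega_h(u) = \sqrt{2/\pi}\;h\,e^{-h^2u^2/2}
$$
Let $\mathcal{K}$ be the field generated over $\C$ by $\sigma$ and the functions $e^{c\sigma^2}$, $c\in\R$. The next lemma is an instance of a standard criterion for iterated integrals~\cite{chen}\cite{ddms}.
\begin{lemma} \label{lem:words}
The functions $[h_1|\ldots|h_n]$, for $n\geq 0$, are linearly independent over $\mathcal{K}$.
\end{lemma}
\head{Proof of Lemma \ref{lem:words}} The $e^{c\sigma^2}$ are linearly independent over $\C(\sigma)$. Hence, $e^{c\sigma^2}\mapsto e^c e^{c\sigma^2}$ defines an automorphism of $\mathcal{K}$, which commutes with differentiation. The $\omega_h$ are eigenvectors with distinct eigenvalues. If a non-trivial $\C$-linear combination of them had a primitive in $\mathcal{K}$, then so would a single $\omega_h$. This is impossible, since $\omega_h$ has no elementary primitive, by Liouville's theorem~\cite{rosenlicht}.

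Suppose $\sum_w k_w[w] = 0$ is a non-trivial relation. Choose it so that the greatest word length $n\geq1$ is minimal, and then so that the number of words of length $n$ is minimal. Divide so one of these words has coefficient $1$. By minimality, the differentiated relation is trivial. That is, $k_v' + \sum_h k_{hv}\,\omega_h = 0$ for every word $v$. For $v$ of length $n$, this says $k_v$ is constant. For a suitable $v$ of length $n-1$, it then contradicts the preceding paragraph. \hfill$\blacksquare$

Let $\mathcal{R}$ be the $\mathcal{K}$-span of the words. For each letter $h$, Lemma \ref{lem:words} defines a $\mathcal{K}$-linear map $\partial_h$ on $\mathcal{R}$, which deletes the first letter of a word if this letter is $h$, and sends all other words to zero. If $F$ and $G$ are words, then
$$
(FG)' = \sum_h\omega_h\left(G\,\partial_hF + F\,\partial_hG\right)
$$
Integrating, and using induction on the total length, shows that $FG$ is a $\C$-linear combination of words, and that $\partial_h(FG) = G\,\partial_hF+F\,\partial_hG$. Thus, $\mathcal{R}$ is a ring of meromorphic functions, and $\partial_h$ is a derivation. It extends to the field of fractions of $\mathcal{R}$, and vanishes on $\mathcal{K}$.

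\subsubsection{Expansion of the Gaussian integral}
In this part, $\Delta$ may be reducible and need not span $\mathfrak{a}$. For $\alpha\in\Sigma$, let $\Pi^\alpha$ be the function $\Pi$ of the root system $\Delta\cap\alpha^\perp$ in $\alpha^\perp$. The projection of a vector $\mu$ on $\alpha^\perp$ is written $\mu^\alpha$. For $u\in\R$ and $b\in\alpha^\perp$, put
\begin{equation} \label{eq:X}
X^\alpha(u,b) = \prod_{\lambda\in\Delta,\;(\lambda,\alpha)>0}\left(2\sinh(\lambda,u\alpha+b)\right)^{m_\lambda} = \sum_k e^{ku}\chi^\alpha_k(b)
\end{equation}
so that $\Pi(u\alpha+b) = \pm\,\Pi^\alpha(b)X^\alpha(u,b)$, with a constant sign. The number of factors and the largest exponent in (\ref{eq:X}) are
$$
N_\alpha = \sum_{(\lambda,\alpha)>0}m_\lambda \hspace{1cm} h_\alpha = \sum_{(\lambda,\alpha)>0}m_\lambda(\lambda,\alpha)
$$
and $\chi^\alpha_{h_\alpha} = 1$. If $s_\alpha$ is the reflection in $\alpha^\perp$, the roots in (\ref{eq:X}) which are not proportional to $\alpha$ come in pairs $\{\lambda,-s_\alpha\lambda\}$. The two roots of a pair have the same multiplicity and opposite restrictions to $\alpha^\perp$. Consequently, $N_\alpha$ is odd. Moreover, for generic $b$ and small $u>0$, the sign $\eta_\alpha$ of $X^\alpha(u,b)$ does not depend on $b$.
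\begin{lemma} \label{lem:expansion}
The function $J$ belongs to $\mathcal{R}$ and involves only real letters. For $k>0$ and $\sigma>0$,
\begin{equation} \label{eq:dJ}
\partial_kJ = e^{k^2\sigma^2/2}\sum_{\alpha\in\Sigma}\eta_\alpha\,\E\left[\left(|\Pi^\alpha|\,\chi^\alpha_k\right)(\sigma\xi^\alpha)\right]
\end{equation}
Each term of this sum depends only on the $W$-orbit of $\alpha$.
\end{lemma}
The proof differentiates an alternating sum over Weyl chambers. Related reductions to orthogonal roots appear in~\cite{doumerc}\cite{emr}.
\head{Proof of Lemma \ref{lem:expansion}} Write $\Pi(a) = \sum_\mu c_\mu e^{(\mu,a)}$ and let $\epsilon$ be the sign of $\Pi$. Completing the square,
\begin{equation} \label{eq:JP}
J(\sigma) = \sum_\mu c_\mu\, e^{\Vert\mu\Vert^2\sigma^2/2}P_\mu(\sigma) \hspace{1cm} P_\mu(\sigma) = \E\left[\epsilon(\xi+\sigma\mu)\right]
\end{equation}
If $\Sigma$ is empty, then $P_\mu=1$. In general, $\epsilon$ changes sign exactly across the hyperplanes $\alpha^\perp$ with $\alpha\in\Sigma$. Its jump in the direction $\alpha$ is $2\epsilon^\alpha$, where, for almost all $b \in \alpha^\perp$,
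$$
\epsilon^\alpha(b) = \lim_{u\downarrow0}\epsilon(u\alpha+b) = \pm\,\eta_\alpha\,\mathrm{sign}\,\Pi^\alpha(b)
$$
and the sign $\pm$ is the one after (\ref{eq:X}). Differentiating $\epsilon$ in the sense of distributions,
\begin{equation} \label{eq:dP}
P'_\mu = \sum_{\alpha\in\Sigma,\;(\alpha,\mu)>0}\omega_{(\alpha,\mu)}P^\alpha_\mu \hspace{1cm} P^\alpha_\mu(\sigma) = \E\left[\epsilon^\alpha(\xi^\alpha+\sigma\mu^\alpha)\right]
\end{equation}
Up to sign, $P^\alpha_\mu$ is the function $P_{\mu^\alpha}$ of $\Delta\cap\alpha^\perp$. By induction on $\dim\mathfrak{a}$, it follows that $P_\mu$ is a $\C$-linear combination of words with real letters. Also, $\partial_kP_\mu$ is the sum of the $P^\alpha_\mu$ with $(\alpha,\mu)=k$. Insert this into (\ref{eq:JP}), use $\Vert\mu\Vert^2 = k^2+\Vert\mu^\alpha\Vert^2$, and undo the completion of the square in $\alpha^\perp$. This gives (\ref{eq:dJ}), because
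$$
\epsilon^\alpha(b)\sum_{(\alpha,\mu)=k}c_\mu e^{(\mu,b)} = \pm\,\epsilon^\alpha(b)\,\Pi^\alpha(b)\,\chi^\alpha_k(b) = \eta_\alpha\,|\Pi^\alpha(b)|\,\chi^\alpha_k(b)
$$
The last assertion holds because $\eta_\alpha$, $|\Pi^\alpha|$ and $\chi^\alpha_k$ do not involve the choice of $\Delta_+$. \hfill$\blacksquare$

\subsubsection{Odd spaces}
Let $M$ be odd, irreducible and of non-compact type. Choose $\theta\in\Sigma$, in the closed positive chamber, so that $h = h_\theta$ is as large as possible. Two facts will be used.
\begin{enumerate}
\item[(F1)] If $\alpha\in\Sigma$ is not in $W\theta$, no non-zero integer combination of the numbers $(\lambda,\alpha)$ is a rational multiple of $h$.
\item[(F2)] For each non-zero $\beta\in\theta^\perp$, some root outside $\theta^\perp$ satisfies $(\lambda,\beta)>0$.
\end{enumerate}
For (F1), note that $2(\lambda,\alpha)$ is an integer multiple of the length of a root proportional to $\alpha$. Roots with non-conjugate directions have lengths in an irrational ratio. For (F2), the span of the roots outside $\theta^\perp$ is stable under every reflection in $W$, and so it is equal to $\mathfrak{a}$.

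Let $\bar{J}$ be the function $J$ of $\Delta\cap\theta^\perp$. This is the root system of a symmetric space $\bar{M}$ of non-compact type (possibly a point), given by the semisimple part of the centraliser of $\theta$. By (\ref{eq:dJ}) and (F1),
\begin{equation} \label{eq:top}
\partial_kJ = 0 \;\text{ for } k>h \hspace{1cm} \partial_hJ = \eta_\theta\,|W\theta|\,e^{h^2\sigma^2/2}\bar{J} \hspace{1cm} \partial^2_hJ = 0
\end{equation}
The last identity follows from (F2), which shows that the numbers $h_\beta$, computed in $\Delta\cap\theta^\perp$, are less than $h$. Put $\Phi = J/\partial_hJ$.
\begin{lemma} \label{lem:recognise}
The number $h$ and the function $\Phi$ determine $M$, up to isometry, among odd irreducible spaces of non-compact type.
\end{lemma}
This lemma excludes odd spaces from (\ref{eq:relation}), as follows. Suppose some $M_i$ is odd. After replacing $\sigma$ by $\mathrm{i}\sigma$, if necessary, some odd $M_i$ is non-compact. Let $h$ be the largest of the numbers $h$ of these non-compact odd spaces, and let $I$ be the set of indices where it is attained. Then, $\partial_hf_{M_i} = 0$ for $i\notin I$. Indeed, $f_{M_i}\in\mathcal{K}$ for an even space, and $f_{M_i}$ involves only imaginary letters for a compact space, since $[h_1|\ldots|h_n](\mathrm{i}\sigma) = [\mathrm{i}h_1|\ldots|\mathrm{i}h_n](\sigma)$. The other spaces are covered by (\ref{eq:top}).

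Let $u_i = \partial_hJ_i/J_i = 1/\Phi_i$, for $i\in I$. The logarithmic derivative of (\ref{eq:relation}) is $\sum_I l_iu_i = 0$. By (\ref{eq:top}), $\partial_hu_i = -u^2_i$, so repeated application of $\partial_h$ gives
$$
\sum_{i\in I}l_i\,u^m_i = 0 \hspace{1cm} m = 1,2,\ldots
$$
The $u_i$ are non-zero, and distinct by Lemma \ref{lem:recognise}. The Vandermonde determinant now forces $l_i = 0$, a contradiction.

\head{Proof of Lemma \ref{lem:recognise}} Several invariants will be extracted from $h$ and $\Phi$, and then compared with the classification.
\head{step 1} call \emph{profile} the multiset of the positive numbers $(\lambda,\theta)$, each repeated $m_\lambda$ times. It is determined by $h$ and $\Phi$. To see this, let $k>0$ be a rational multiple of $h$. By (\ref{eq:dJ}), (\ref{eq:top}) and (F1),
\begin{equation} \label{eq:dPhi}
\partial_k\Phi = e^{(k^2-h^2)\sigma^2/2}\,\frac{\E\left[(|\Pi^\theta|\,\chi^\theta_k)(\sigma\xi^\theta)\right]}{\E\left|\Pi^\theta(\sigma\xi^\theta)\right|} - \Phi\,\frac{\partial_k\bar{J}}{\bar{J}}
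\end{equation}
As $\sigma\downarrow0$, the first term tends to $\chi^\theta_k(0)$, while $\Phi = O(\sigma^{N_\theta})$ by (\ref{eq:J}). In formula (\ref{eq:dJ}) for $\partial_k\bar{J}$, only the vectors $\beta\in W\theta\cap\theta^\perp$ contribute, by (F1). For these, (F2) shows that $N_\beta$, computed in $\Delta\cap\theta^\perp$, is at most $N_\theta-1$. Hence, $\partial_k\bar{J}/\bar{J} = O(\sigma^{1-N_\theta})$, and $\partial_k\Phi\to\chi^\theta_k(0)$. These limits determine the odd function
$$
X^\theta(u,0) = \prod_{(\lambda,\theta)>0}\left(2\sinh\left(u(\lambda,\theta)\right)\right)^{m_\lambda}
$$
Its zeros determine the profile, as in the proof of Proposition \ref{prop:complex}. Two spaces with the same $h$ and $\Phi$ can therefore be rescaled by a common factor, so that the largest element of the profile is $\sqrt2$. This normalisation is used from now on, and it only remains to identify the type of $M$.

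\head{step 2} by (\ref{eq:J}) and (\ref{eq:top}), $f_M/f_{\bar{M}}$ is a constant multiple of $\sigma^{-N_\theta}e^{h^2\sigma^2/2}\Phi$. By (\ref{eq:rules}), the difference $S(M)-S(\bar{M})$ is also determined.

\head{step 3} there are four cases where $\Sigma$ has two orbits. In standard coordinates, the values of $h_\alpha$ for long and short roots are
$$
\begin{array}{c|cccc}
 & \SO(p,q),\; 2\leq p\leq q,\; p+q\geq7 \text{ odd} & \Sp(n,\R),\; n\geq2 & \mathrm{FI} & \mathrm{G}\\ \hline
\text{long} & \sqrt2\,(p+q-3) & 2n & 8\sqrt2 & 3\sqrt2\\
\text{short} & p+q-2 & \sqrt2\,(2n-1) & 11 & 5\sqrt{2/3}
\end{array}
$$
Here, spaces are named by their isometry groups or Cartan labels, and $\SO(2,3)$ is counted as $\Sp(2,\R)$. Thus, $\theta$ is the direction of the highest root, except for $\Sp(n,\R)$, where it is the direction of $e_1+e_2$. In all cases, the profile consists of $N'$ copies of $1/\sqrt2$ and $N''$ copies of $\sqrt2$, so that $\kappa = N'/2+2N''$ by (\ref{eq:kappa}). The possibilities are
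$$
\begin{array}{c|cccc}
 & \SO(1,2m) & \mathrm{FII} & \Sp(n,\R) \text{ or } \Sp(p,q),\; p+q=n\geq2 & \text{Table \ref{tab:odd}}\\ \hline
(N',N'') & (0,2m-1) & (8,7) & (4n-8,3) & (2\kappa-4,1),\;\kappa\geq3
\end{array}
$$
Different columns have different profiles, except for $\SO(1,4)$ and $\Sp(1,1)$, which give the same space.

In the third column, $\kappa = 2n+2$. For $\Sp(p,q)$, one has $d=4pq$ and $\bar{M}$ is of type $\Sp(p-1,q-1)$. For $\Sp(n,\R)$, one has $d = n(n+1)$ and $\bar{M}$ is of type $\SL(2,\R)\times\Sp(n-2,\R)$. By (\ref{eq:kappa}),
$$
S(M)-S(\bar{M})-8(n-1)^2 = \begin{cases} 16pq & \text{for } \Sp(p,q)\\ 4n^2+8n-8 & \text{for } \Sp(n,\R)\end{cases}
$$
Since $16pq\leq4n^2$, step 2 separates all these spaces.

It remains to consider the spaces of Table \ref{tab:odd}. For them, steps 1 and 2 determine $\kappa$ and
\begin{equation} \label{eq:tau}
\tau = 3\kappa^2-4\kappa-S(M)+S(\bar{M})
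\end{equation}
The listed values of $\tau$ follow from (\ref{eq:kappa}), applied to $M$ and to each factor of $\bar{M}$.

\begin{table}[t!]
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$M$ & $\kappa$ & $d$ & $\bar{M}$ & $\bar{\kappa}$ & $\nu$ & $\tau$\\ \hline
$\SL(n,\R)$, $n\geq3$ & $n$ & $(n-1)(n+2)/2$ & $\SL(n-2,\R)$ & $\kappa-2$ & $2$ & $0$\\
$\SU(1,q)$, $q\geq2$ & $q+1$ & $2q$ & point & & $2\kappa-4$ & $2\kappa-4+(q-1)^2$\\
$\SU(p,q)$, $2\leq p\leq q$ & $p+q$ & $2pq$ & $\SU(p-1,q-1)$ & $\kappa-2$ & $2$ & $2\kappa-4+(q-p)^2$\\
$\SO(2,q)$, $q\geq5$ & $q$ & $2q$ & $\SL(2,\R)$ & $2$ & $\kappa-2$ & $(q-2)^2$\\
$\SO(p,q)$, $3\leq p\leq q$, $q\geq4$ & $p+q-2$ & $pq$ & $\SL(2,\R)\times\SO(p-2,q-2)$ & $2,\;\kappa-4$ & $1$ & $(q-p)^2$\\
$\SO^*(2n)$, $n\geq5$ & $2n-2$ & $n(n-1)$ & $\SO^*(2n-4)$ & $\kappa-4$ & $4$ & $4\kappa-8$\\
EIII & $12$ & $32$ & $\SU(1,5)$ & $6$ & $6$ & $60$\\
EVII & $18$ & $54$ & $\SO(2,10)$ & $10$ & $8$ & $128$\\
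G & $4$ & $8$ & $\SL(2,\R)$ & $2/3$ & $1$ & $4/3$\\
FI & $9$ & $28$ & $\Sp(3,\R)$ & $4$ & $1$ & $3$\\
EII & $12$ & $40$ & $\SU(3,3)$ & $6$ & $1$ & $12$\\
EVI & $18$ & $64$ & $\SO^*(12)$ & $10$ & $1$ & $48$\\
EIX & $30$ & $112$ & EVII & $18$ & $1$ & $192$\\
EI & $12$ & $42$ & $\SL(6,\R)$ & $6$ & $1$ & $0$\\
EV & $18$ & $70$ & $\SO(6,6)$ & $10$ & $1$ & $0$\\
EVIII & $30$ & $128$ & EV & $18$ & $1$ & $0$\\ \hline
\end{tabular}
\end{center}
\caption{Odd spaces with $N''=1$ and $N'>0$ ($\bar{\kappa}$ lists the constants $\kappa$ of the non-trivial factors of $\bar{M}$)}
\label{tab:odd}
\end{table}

\head{step 4} let $\Lambda$ be the set of roots with $(\lambda,\theta) = 1/\sqrt2$. It contains exactly one simple root, except for $\SL(n,\R)$, where it contains two, exchanged by the diagram symmetry. Let $\nu$ be the total multiplicity of these simple roots. This number is also determined by $h$ and $\Phi$.

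Indeed, the profile gives $h = \sqrt2(\kappa-1)$. In the same way, for $\beta\in W\theta\cap\theta^\perp$, the number $h_\beta$ computed in $\Delta\cap\theta^\perp$ is $\sqrt2(\bar{\kappa}-1)$, where $\bar{\kappa}$ belongs to the factor of $\bar{M}$ which contains $\beta$. Take $k = h-\sqrt2>0$. Since $\bar{\kappa}\leq\kappa-2$, the last term in (\ref{eq:dPhi}) vanishes. By (\ref{eq:X}),
$$
\chi^\theta_k(b) = -\sum_{\lambda\in\Lambda}m_\lambda\,e^{-2(\lambda,b)}
$$
By symmetry, both expectations in (\ref{eq:dPhi}) may be restricted to the positive chamber of $\Delta\cap\theta^\perp$ in $\theta^\perp$. There,
$$
|\Pi^\theta(b)| = e^{(2\rho,b)}\prod_{\lambda\in\Delta_+\cap\,\theta^\perp}\left(1-e^{-2(\lambda,b)}\right)^{m_\lambda}
$$
The vector $2\rho^\theta$ is interior to this chamber, and so is $(2\rho-2\lambda)^\theta$ for a simple root $\lambda\in\Lambda$. Complete the square and use dominated convergence, as $\sigma\to+\infty$. The denominator is asymptotic to $\exp(\sigma^2\Vert2\rho^\theta\Vert^2/2)$, and the term of a simple root $\lambda$ to $-m_\lambda\exp(\sigma^2\Vert(2\rho-2\lambda)^\theta\Vert^2/2)$. Any other root in $\Lambda$ is $\lambda+\gamma$, with $\lambda \in \Lambda$ simple and $\gamma$ a non-zero sum of positive roots in $\theta^\perp$. Its term has the extra factor $e^{-2(\gamma,b)}\leq1$, which tends to zero after the same shift. It is therefore negligible. In conclusion, $\partial_k\Phi\sim-\nu\,e^{c\sigma^2}$ for some real $c$, and this determines $\nu$.

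\head{step 5} now compare the triples $(\kappa,\nu,\tau)$. Within each line of Table \ref{tab:odd}, they determine the parameters. If $\nu\geq3$, the pair $(\kappa,\nu)$ determines the line. If $\nu=2$, then $\tau=0$ for $\SL(n,\R)$, while $\tau>0$ determines $q-p$ for $\SU(p,q)$. If $\nu=1$, then $\tau$ is the square of an integer for $\SO(p,q)$, which $4/3,3,12,48,192$ are not. Only three ambiguities survive\,: EI and $\SO(7,7)$, EV and $\SO(10,10)$, EVIII and $\SO(16,16)$.

\head{step 6} for these six spaces, all multiplicities are $1$ and all roots have squared length $2$. By the Weyl denominator formula, (\ref{eq:JP}) becomes $J = |W|e^{2\Vert\rho\Vert^2\sigma^2}P_{2\rho}$. If $\alpha$ is the direction of a root of height $t$, then $(\alpha,2\rho) = \sqrt2\,t$. Also, $P^\alpha_{2\rho}\to\pm1$ as $\sigma\to+\infty$, because $\rho$ is orthogonal to no root. Take $k = h-2\sqrt2$. As $\bar{\kappa}\leq\kappa-4$, one has $\partial_k\bar{J}=0$ again, and so $\partial_k\Phi = \partial_kP_{2\rho}/\partial_hP_{2\rho}$. By (\ref{eq:dP}), this tends to an integer, whose parity is that of the number of roots of height two less than the highest root. There is one such root in $E_6,E_7,E_8$. There are two in $D_p$ for $p\geq5$, namely $e_1+e_4$ and $e_2+e_3$. This separates the three pairs. \hfill$\blacksquare$

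\subsubsection{Even spaces}
By the classification, the real even spaces of non-compact type have root system $A_{n-1}$ and constant multiplicity $2k$, where
\begin{equation} \label{eq:list}
(n,k) = (2,k) \text{ with } k\geq2, \hspace{0.6cm} (n,2) \text{ with } n\geq3, \hspace{0.6cm}\text{or}\hspace{0.6cm} (3,4)
\end{equation}
These are $\SO(1,2k+1)$, $\SL(n,\mathbb{H})$ and EIV. With $\mu$ running over vectors in $\Z^n$ whose entries add up to zero, define
$$
\delta(x) = \prod_{a\neq b}(1-x_a/x_b)^k = \sum_\mu c_\mu x^\mu \hspace{1cm} Q(q) = \sum_\mu c_\mu\,q^{(\mu^2_1+\cdots+\mu^2_n)/2} = \sum_{l\geq0} Q_l\,q^l
$$
The integers $c_\mu$ are invariant under permutations of $\mu$ and under $\mu\mapsto-\mu$. Up to sign, $\delta$ is $\Pi$, with the ratios $x_a/x_b$ standing for the exponentials of twice the roots. Therefore, (\ref{eq:J}) and (\ref{eq:JP}) give
\begin{equation} \label{eq:fQ}
f_M(\sigma) = \text{constant}\times\sigma^{r-d}\,Q\big(e^{c\sigma^2}\big)
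\end{equation}
where $c = 2\Vert\lambda\Vert^2$. For the dual space, $c=-2\Vert\lambda\Vert^2$. The triple $(n,k,c)$ determines $M$.

The leading coefficient of $Q$ is $\pm n!$, from the $n!$ vertices of the Newton polytope of $\delta$. By Dyson's constant term identity~\cite{good},
\begin{equation} \label{eq:dyson}
Q_0 = c_0 = (nk)!/(k!)^n
\end{equation}
The other coefficients are controlled by the next lemma. Formulas of the kind (\ref{eq:layer}) are known as first layer formulas~\cite{stembridge}.
\begin{lemma} \label{lem:rec}
If $\mu_1$ is the largest entry of $\mu$, and occurs $m$ times, then
\begin{equation} \label{eq:rec}
\left(\mu_1+k(n-m)\right)c_\mu = -k\sum^n_{b=2}\;\sum_{0<t<\mu_1-\mu_b}c_{\mu-t(e_1-e_b)}
\end{equation}
If $\mu$ has $m$ entries equal to $1$ and no other positive entry, then $c_\mu=\gamma_m$, where $\gamma_0=c_0$ and
\begin{equation} \label{eq:layer}
\gamma_m = -\frac{km}{1+k(n-m)}\,\gamma_{m-1}
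\end{equation}
\end{lemma}
\head{Proof of Lemma \ref{lem:rec}} The constant term of $x^\mu\delta$ is $c_\mu$, and the constant term of
$$
x_1\frac{\partial}{\partial x_1}\left(x^\mu\delta\right) = \mu_1x^\mu\delta+k\sum^n_{b=2}x^\mu\,\frac{x_1+x_b}{x_1-x_b}\,\delta
$$
is zero. The Laurent polynomial which multiplies $x^\mu$ in the $b$-th term is antisymmetric in $x_1$ and $x_b$. Hence, $x^\mu$ may be replaced there by $(x^\mu-x^{\mu'})/2$, where $\mu'$ is $\mu$ with entries $1$ and $b$ exchanged. This is zero if $\mu_b=\mu_1$. Otherwise,
$$
\frac{x_1+x_b}{x_1-x_b}\times\frac{x^\mu-x^{\mu'}}{2} = \frac{x^\mu+x^{\mu'}}{2}+\sum_{0<t<\mu_1-\mu_b}x^{\mu-t(e_1-e_b)}
$$
which proves (\ref{eq:rec}). In the situation of (\ref{eq:layer}), the double sum in (\ref{eq:rec}) has $m$ terms, each of the same form with $m-1$ in place of $m$. The formula follows by induction. \hfill$\blacksquare$

As in the classical study of truncated exponential series~\cite{coleman}, the factorial in (\ref{eq:dyson}) will be exploited through a prime which divides it exactly once.
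\begin{lemma} \label{lem:prime}
For each integer $N\geq3$, there is a prime $p$ with $N<p<2N$ such that $j = N-(p-1)/2$ satisfies
\begin{equation} \label{eq:prime}
3j-4<p \hspace{1cm} j<(p-N)^2 \hspace{1cm} p\nmid4j^2-2j-3
\end{equation}
and such that $p=11$ if $N=6$, and $p\geq13$ if $N\geq7$.
\end{lemma}
\head{Proof of Lemma \ref{lem:prime}} For $N\leq20$, take the largest prime below $2N$. Then, $j=2$ for $N=5,8,11,13,17,20$, while $j=3$ for $N=14,18$, and $j=1$ otherwise. Since $4j^2-2j-3$ is $9$, $27$ or $-1$, all the conditions hold.

For $N\geq21$, use Nagura's theorem, which provides a prime in $(x,6x/5)$ for every $x\geq25$~\cite{nagura}. It gives two distinct primes $p_1,p_2$ in $(6N/5,2N)$. Each has $j<2N/5+1/2$, which implies the first two conditions. Modulo either prime, the corresponding $4j^2-2j-3$ is congruent to the odd number $4N^2+2N-3$. The quotient of this number by $p_1p_2$ lies strictly between $1$ and $3$, so it is not divisible by both primes. \hfill$\blacksquare$

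Fix $N$, $p$ and $j$ as in this lemma, and let $(n,k)$ be a pair from (\ref{eq:list}) with $nk\leq2N$. Then, $n,k<p$, so the leading coefficient of $Q$ is prime to $p$. If $nk<p$, so is $Q_0$. If $nk>p$, then $p$ divides $Q_0$ exactly once. In this case, let $e\geq1$ be the least index with $p\nmid Q_e$. Hensel's lemma gives a factorisation over the $p$-adic integers,
$$
Q = TU \hspace{1cm} T \text{ monic of degree } e, \quad T\equiv q^e \bmod p, \quad U(0) \text{ a unit}
$$
Thus, $T$ is an Eisenstein polynomial. Write $T_l$ and $U_l$ for the coefficients of $T$ and $U$. If $e=1$, then $T_1=1$. If $e\geq2$, the relations $Q=TU$ and $Q\equiv q^eU$ give
\begin{equation} \label{eq:T1}
\frac{T_1}{T_0} = \frac{Q_1}{Q_0}-\frac{U_1}{U_0}\equiv\frac{Q_1}{Q_0}-\frac{Q_{e+1}}{Q_e} \pmod p
\end{equation}
\begin{lemma} \label{lem:eisenstein}
Assume $p<nk\leq2N$.
\begin{enumerate}
\item[(a)] For the pair $(2,k)$, one has $e=(p-k)^2>j$ and $T_1\neq0$.
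\item[(b)] For the pair $(n,2)$, one has $e=n-(p-1)/2\leq j$. If $n=N$, then $T_1\neq0$.
\item[(c)] The pair $(3,4)$ occurs only when $N=6$ and $p=11$. It has $e=9$ and $T_1\neq0$.
\end{enumerate}
In particular, different pairs have different degrees $e$ (when $N=6$, these are $25$, $1$ and $9$).
\end{lemma}
\head{Proof of Lemma \ref{lem:eisenstein}} (a) Here,
$$
Q(q) = \binom{2k}{k}+2\sum^k_{l=1}(-1)^l\binom{2k}{k+l}q^{l^2}
$$
and $p$ divides $\binom{2k}{k+l}$ exactly when $k+l<p$. Hence, $e=(p-k)^2\geq(p-N)^2>j\geq1$. Since $Q_{e+1}=0$, (\ref{eq:T1}) gives $T_1/T_0\equiv-2k/(k+1)\not\equiv0$.

(b) Put $g=n-(p-1)/2$, so $1\leq g\leq j$ and $2g\leq n$. Let $\deg\mu$ be the sum of the positive entries of $\mu$. First, $p$ divides $c_\mu$ whenever $\deg\mu<g$. This holds for $\mu=0$, and is proved in general by induction on $\sum\mu^2_a$. Indeed, the vectors on the right of (\ref{eq:rec}) have a smaller sum of squares and no larger degree. On the left, $1\leq\mu_1,m\leq g-1$, so the factor is prime to $p$, because
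$$
p+2\leq\mu_1+2(n-m)\leq p+3g-4<2p
$$
On the other hand, $p\nmid\gamma_g$. Indeed, by (\ref{eq:layer}), $\gamma_g = (-2)^gg!\,c_0/\left(p(p+2)\cdots(2n-1)\right)$. Now, $\deg\mu\leq\frac12\sum\mu^2_a$, with equality exactly when all entries are $0$ or $\pm1$. It follows that $p\mid Q_l$ for $l<g$, and that
$$
Q_g\equiv\frac{n!}{g!\,g!\,(n-2g)!}\,\gamma_g\not\equiv0
$$
so $e=g$. Assume now that $n=N$, so $g=j$, and that $j\geq2$. Modulo $p$, only two kinds of vectors contribute to $Q_{j+1}$. Those with $j+1$ entries $1$ and $j+1$ entries $-1$, if any exist, have coefficient $\gamma_{j+1}\equiv(j+1)\gamma_j$. Those with $j$ entries $1$, with $j-2$ entries $-1$ and one entry $-2$, and their negatives, have coefficient $\gamma_j$. Counting these vectors, and using $Q_1 = n(n-1)\gamma_1$,
$$
\frac{Q_{j+1}}{Q_j}\equiv\frac{(n-2j)(n-2j-1)}{j+1}+\frac{2j(j-1)}{n-2j+1} \hspace{1cm} \frac{Q_1}{Q_0} = -\frac{2n(n-1)}{2n-1}
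$$
Substituting $n\equiv j-1/2$ into (\ref{eq:T1}) yields
$$
\frac{T_1}{T_0}\equiv-\frac{j\,(4j^2-2j-3)}{2(j^2-1)(2j-1)}
$$
All denominators are prime to $p$, since $2j\leq n<p$, and the numerator is prime to $p$ by (\ref{eq:prime}).

(c) The first assertion follows from Lemma \ref{lem:prime}. Up to permutation and sign, there are six vectors with $\frac12\sum\mu^2_a\leq10$. From (\ref{eq:dyson}) and (\ref{eq:rec}),
$$
\begin{array}{c|cccccc}
\mu & (0,0,0) & (1,0,-1) & (1,1,-2) & (2,0,-2) & (2,1,-3) & (3,0,-3)\\ \hline
\frac12\sum\mu^2_a & 0 & 1 & 3 & 4 & 7 & 9\\
c_\mu & 34650 & -15400 & 24640 & -11396 & -7392 & 12264
\end{array}
$$
The first five coefficients are divisible by $11$, but $Q_9=6\times12264$ is not. Thus, $e=9$. Since $Q_{10}=0$, (\ref{eq:T1}) gives $T_1/T_0\equiv-8/3\not\equiv0$. \hfill$\blacksquare$

\subsubsection{Conclusion of the proof}
All the spaces in (\ref{eq:relation}) are now known to be even. Suppose some are real. By (\ref{eq:said}) and (\ref{eq:fQ}), the relation reads
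$$
\prod_i Q^{(i)}\big(e^{c_i\sigma^2}\big)^{l_i} = C\,\sigma^m\prod_a\big(e^{b_a\sigma^2}-1\big)^{m_a}
$$
where $i$ runs over the real spaces, the triples $(n_i,k_i,c_i)$ are distinct, and the real numbers $c_i,b_a$ are non-zero. Since the exponentials are linearly independent over $\C(\sigma)$, one has $m=0$. After clearing denominators, the relation holds in the group algebra of the free abelian group generated by the $c_i$ and $b_a$. Apply a homomorphism from this group to $\Z$ which is injective on the finite set formed by $0$, the $c_i$ and the $b_a$. Keeping the same names for the images, one gets
\begin{equation} \label{eq:polyrel}
\prod_i Q^{(i)}(q^{c_i})^{l_i} = C\prod_a\left(q^{b_a}-1\right)^{m_a}
\end{equation}
where the $c_i,b_a$ are now non-zero integers, and the triples are still distinct.

Let $N$ be the largest of the integers $n_ik_i/2$, and assume it is attained at $i=1$. Replacing $q$ by $1/q$, if necessary, assume also $c_1>0$. If $N\geq3$, choose $p$ by Lemma \ref{lem:prime}. If $N=2$, take $p=3$. The only pair is then $(2,2)$, and $Q=6-8q+2q^4$ has an Eisenstein factor $T$ of degree $1$.

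Consider zeros and poles in the punctured disc $0<|q|_p<1$ of an algebraic closure of $\mathbb{Q}_p$. The right-hand side of (\ref{eq:polyrel}) has none. A factor $Q^{(i)}(q^{c_i})$ has none if $c_i<0$, because the leading coefficient of $Q^{(i)}$ is a unit. It has none if $c_i>0$ and $n_ik_i<p$, because the constant coefficient is a unit. In the remaining case, its zeros are those of $T^{(i)}(q^{c_i})$. This is a monic Eisenstein polynomial, so it is irreducible over $\mathbb{Q}_p$. As the zeros of $T^{(1)}(q^{c_1})$ must cancel, there is some $i\neq1$ such that
\begin{equation} \label{eq:match}
T^{(1)}(q^{c_1}) = T^{(i)}(q^{c_i})
\end{equation}
If $N=2$, this gives $c_i=c_1$, which is impossible. Let $N\geq3$. By Lemma \ref{lem:eisenstein}, $T^{(1)}$ has degree at least $j$ and a non-zero linear coefficient. Hence, $q^{c_1}$ occurs in (\ref{eq:match}), so $c_i\leq c_1$, and $T^{(i)}$ has degree at least $j$. By Lemma \ref{lem:eisenstein} again, $T^{(i)}$ then has a non-zero linear coefficient, so $c_1\leq c_i$. Therefore, $c_i=c_1$, and the two degrees are equal. This implies $(n_i,k_i)=(n_1,k_1)$, although the triples are distinct. The contradiction shows that no space in (\ref{eq:relation}) is real, and proves Proposition \ref{prop:main}.

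\subsection{Proof of Proposition \ref{prop:einstein}}
For a type IV space, (\ref{eq:rules}), (\ref{eq:kappa}) and (\ref{eq:said}) give
\begin{equation} \label{eq:moments}
\sum_{b\in\mathcal{H}}b = (\rho,\rho) = \frac{\kappa d}{6} \hspace{1cm} \sum_{b\in\mathcal{H}}b^2 = \frac{\kappa}{2}(\rho,\rho) = \frac{\Vert\mathrm{Ric}\Vert^2}{12}
\end{equation}
Since $\Vert\mathrm{Ric}\Vert^2$ is additive over factors and unchanged by duality, Proposition \ref{prop:main} shows that equivalent spaces have the same $d$, $S$ and $\Vert\mathrm{Ric}\Vert^2$. The Einstein condition is $d\,\Vert\mathrm{Ric}\Vert^2=S^2$, so the first assertion follows.

For the second one, assume $\kappa>0$, by duality. There is no flat factor. By Proposition \ref{prop:main} and (\ref{eq:moments}), two Einstein spaces with this constant are equivalent if and only if they have isometric real parts and the same $\mathcal{H}$. One must therefore find all linear relations between the multisets $\mathcal{H}/\kappa$ of the irreducible root systems.

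The elements of $\mathcal{H}/\kappa$ are the numbers $(\lambda,\rho/2)/h^\vee$, computed with long roots of squared length $2$, where $h^\vee$ is the dual Coxeter number. They have the form $k/L$ with $0<k<L$. For types $A$, $D$, $E$, the \emph{level} $L$ is the Coxeter number. The multiplicity of $k/L$ is then the number of roots of height $k$, which is the number of exponents $\geq k$. For the other types, one counts directly from the list of roots. In particular,
$$
\begin{array}{c|c|l}
 & L & \text{multiplicity of } k/L\\ \hline
A_n & n+1 & L-k\\
B_n & 4n-2 & \mathbf{1}_{\{k\leq L/2\}} \text{ for odd } k, \quad \lceil(L-k)/4\rceil \text{ for even } k\\
C_n & 2n+2 & \lfloor(L-k)/2\rfloor-\mathbf{1}_{\{k<L/2\}}\\
D_n & 2n-2 & \lceil(L-k)/2\rceil+\mathbf{1}_{\{k\leq L/2\}}\\
G_2 & 12 & 1,0,1,1,1,1,0,0,1,0,0\\
E_6 & 12 & 6,5,5,5,4,3,3,2,1,1,1\\
F_4 & 18 & 2,3,1,3,2,3,1,2,1,2,1,1,0,1,0,1,0
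\end{array}
$$
The lines $C_n$ and $D_{n+2}$ add up to $L-k+\mathbf{1}_{\{k=L/2\}}$, which proves (\ref{eq:rel1}). At the points $k/12$, both $C_2+G_2+E_6$ and $A_1+A_2+D_7$ have multiplicities $7,6,6,7,5,5,3,3,2,1,1$, which proves (\ref{eq:rel2}).

By means of these relations, $G_2$ and then all the $C_n$ can be eliminated from any integer relation. It remains to show that the other types are linearly independent. In a non-trivial relation between them, let $L$ be the largest level which occurs. At a point $k/L$ with $k$ prime to $L$, only types of level $L$ contribute.

If $L$ is odd or $L\leq4$, the only such type is $A_{L-1}$, which is impossible. If $L=6$, the points $k=1,5$ show that $A_5$ and $D_4$ are independent. If $L\geq8$ is even, there are at least two values $k>L/2$ prime to $L$. At these, types $A$, $D$ and $B$ have multiplicities $L-k$, $(L-k+1)/2$ and $0$, while $B$ is non-zero at $k=1$. Thus, the classical types of level $L$ are independent, and an exceptional type of level $L$ must occur. This leaves three cases.
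\begin{itemize}
\item[--] $L=30$\,: at $k=17,19,23$, the type $E_8$ has multiplicities $4,3,2$. Unlike those of the classical types, they are not affine in $k$.
\item[--] $L=12$\,: at $k=1,7,11$, the types $A_{11}$, $D_7$, $E_6$ give the independent vectors $(11,5,1)$, $(7,3,1)$, $(6,3,1)$.
\item[--] $L=18$\,: use also $k=14,16$, where the only additional contribution is from $A_8$. The multiplicities are
$$
\begin{array}{c|cccccc}
k & A_{17} & D_{10} & B_5 & E_7 & F_4 & A_8\\ \hline
1 & 17 & 10 & 1 & 7 & 2 & 0\\
11 & 7 & 4 & 0 & 3 & 1 & 0\\
13 & 5 & 3 & 0 & 2 & 0 & 0\\
17 & 1 & 1 & 0 & 1 & 0 & 0\\
14 & 4 & 2 & 1 & 1 & 1 & 2\\
16 & 2 & 1 & 1 & 1 & 1 & 1
\end{array}
$$
The first four lines force the part of level $18$ to be a multiple of $A_{17}-3D_{10}+B_5+2E_7-F_4$. On the last two lines, this combination gives $(0,1)$, which cannot be cancelled by a multiple of $(2,1)$.
\end{itemize}
Each case is contradictory, so (\ref{eq:rel1}) and (\ref{eq:rel2}) generate all relations.

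\subsection{Proof of Proposition \ref{prop:rigid}}
Let $M'$ be equivalent to $M$. By Proposition \ref{prop:main}, their real parts are isometric. If $M$ has no complex factor, $\mathcal{H}$ is empty, so $M'$ has none either. The flat factors then have equal dimensions, and $M'$ is isometric to $M$. This includes real irreducible spaces.

Let $M$ be complex and irreducible. By Proposition \ref{prop:einstein}, $M'$ is Einstein, and $M-M'$ is an integer combination of (\ref{eq:rel1}) and (\ref{eq:rel2}). These relations preserve the number of factors, so $M'$ is irreducible. Hence, no two symbols have the same non-zero coefficient in $M-M'$. Both $G_2$ and $E_6$ carry the coefficient of (\ref{eq:rel2}), which must vanish. Then, both $C_n$ and $D_{n+2}$ carry the coefficient of the $n$-th relation (\ref{eq:rel1}), which must also vanish. Thus, $M'$ is isometric to $M$.

Finally, in dimension at most $8$, the complex factors are absent or form $A_1$, $A_1+A_1$ or $A_2$. These four cases have $|\mathcal{H}|=0,1,2,3$. In each case, $\mathcal{H}$ determines the factors up to duality. The scalar curvature then determines which ones are compact, up to exchanging two factors of the same scale, and the dimension determines the flat factor.

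\end{document}
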